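# The price of replicability for variance reduction with randomly participating clients

Claude

*Autonomous unpublished manuscript*

## Abstract

After initialization, single-loop variance reduction finds an $\varepsilon$-stationary point of an average of $P$ nonconvex $L$-smooth functions with $O(\sqrt P J)$ client visits. Here $J=\zeta\Delta/\varepsilon^2$, where $\zeta$ bounds every client's Hessian heterogeneity and $\Delta$ bounds the initial gap. We ask whether such a method can also be *replicable*: two runs with the same data and seed, but independent uniformly random client arrivals, should end at the same place.

In the dimension-free worst case, it cannot. For $\zeta\le L/\log P$ and $J\gtrsim\log P$, with local computation uncharged, replicability costs $\Theta(PJ)$ visits. The lower bound covers all algorithms with any fixed number of local queries per visit. It holds even if the outputs need only agree within $c\Delta/\varepsilon$, a tolerance that is trivial for a larger constant. A delayed nested estimator attains the bound with exact agreement. For $\zeta\le L/(\sqrt P\log P)$ and $P\log P+J\sqrt{P\log P}\lesssim N\lesssim PJ$, the best replication probability with $N$ visits is $\exp(-\tilde\Theta(PJ^2/N))$.

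## 1. INTRODUCTION

### 1.1. Variance Reduction with Random Participation

We study the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1P\sum_{i=1}^Pf_i(x)\Big\},\tag{1}$$

where client $i$ holds a smooth, possibly nonconvex function $f_i$. The target is an $\varepsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\varepsilon$.

Estimators such as SARAH (Nguyen et al., 2017) periodically collect a gradient from every client. Oko et al. (2024) showed that these synchronizations can be removed. Their estimator SILVER combines four properties: optimal gradient complexity, second-order guarantees, linear convergence under the Polyak-Łojasiewicz condition, and a speedup for similar clients. If each client's Hessian is within $\zeta$ of the average, its federated version FL-SILVER communicates $O(P+\sqrt PJ)$ gradients, where

$$J:=\zeta\Delta/\varepsilon^2 .$$

After initialization it needs only uniformly random clients. It therefore suits a server that cannot decide who participates.

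### 1.2. Replicability

Such a server can fix its own seed, but it cannot replay the arrivals. When training is repeated on the same data, the result may change. Full-gradient methods are free of this effect, because the order in which the gradients arrive is irrelevant to them.

It is not evident that speed forces this loss. Gradient estimates concentrate, a shared seed allows coordinated rounding, and a few final passes over all clients could try to move the output to a canonical solution. Under $\mu$-strong convexity there is no conflict at all, since any two $\varepsilon$-stationary points are within $2\varepsilon/\mu$ of each other. This leads to the question:

*Can replicability be added to the guarantees of single-loop variance reduction, and if not, how much of the speedup must be given up?*

### 1.3. Our Contributions

**Lower bound.** We show that the entire factor $\sqrt P$ must be given up. Let $\zeta\le L/\log P$, and let the dimension be sufficiently large.

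- For any algorithm with $P\le N\le cPJ$ visits, there is an instance on which two runs return stationary points within $c\Delta/\varepsilon$ of each other with probability at most $e^{-cJ}$. (Theorem 1)
- If also $\zeta\le L/(\sqrt P\log P)$ and $N\ge\sqrt PJ$, this probability is at most $\exp(-cPJ^2/N)$. At $N\asymp\sqrt PJ$, it is exponentially small in the number of visits itself. (Theorem 1)

**Matching algorithms.**

- Exact replication is possible with $O(P\log P+PJ)$ visits. For $J\ge\log P$, this saves a factor $\log P$ over waiting for all clients at every step. (Theorem 2)
- For $N\gtrsim P\log P+J\sqrt{P\log P}$, periodic full gradients attain the exponent $PJ^2/N$ up to a factor $\log^2P$. The same method replicates within $600\Delta/\varepsilon$, so the radius in the lower bound has the largest possible order. (Theorem 3)

*Table 1.* Visits under uniformly random arrivals, omitting constants. The last row assumes $\zeta\le L/\log P$, $J\gtrsim1$, and large dimension.

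| Algorithm | Visits | Agreement of two runs |
|---|---|---|
| FL-SILVER (Oko et al., 2024) | $P\log P+\sqrt PJ$ | not claimed |
| Full gradient before each local phase | $PJ\log P$ | exact |
| Algorithm 1 (Theorem 2) | $P\log P+PJ$ | exact |
| Any algorithm (Theorem 1) | at least $PJ$ | within $c\Delta/\varepsilon$ |

To our knowledge, earlier lower bounds on reproducible optimization concern convex problems (Ahn et al., 2022). Lower bounds for stationarity alone cannot exceed the rate of FL-SILVER. Appendix A discusses this literature and the origins of our techniques.

## 2. PRELIMINARIES

Throughout, $P\ge6$, $0<\zeta\le L$, $x^0=0$, and logarithms are natural unless a base is shown. We use Assumptions 1-(b), 2 and 5-(b) of Oko et al. (2024), with exact local gradients.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, with $\|\nabla^2f_i(x)\|\le L$ for all $x$.

**Assumption 2.** $f(x^0)-\inf f\le\Delta$.

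**Assumption 3.** $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\zeta$ for all $i$ and $x$.

**Definition 1.** An *$(N,K)$-algorithm* has a random seed and receives $N$ *visits*. The visitors $i_1,\dots,i_N$ are independent, uniform on $[P]$, and independent of the seed. At visit $t$, the algorithm sees $i_t$ and adaptively queries $(f_{i_t},\nabla f_{i_t})$ at up to $K$ points. It finally outputs a point $\hat x$. Queries and output are arbitrary measurable functions of the seed and of all earlier observations.

There is no restriction on memory and no linear-span condition. FL-SILVER fits this model by ignoring repeated visitors within a minibatch. Its initialization takes $O(P\log P)$ visits in expectation.

**Definition 2.** Let $\hat x,\hat x'$ be the outputs of two runs on the same instance, with the same seed and independent visitors. The *replication probability at radius $r$* is

$$\mathrm{Rep}_r:=\mathbb P\big[\|\nabla f(\hat x)\|\le\varepsilon,\ \|\nabla f(\hat x')\|\le\varepsilon,\ \|\hat x-\hat x'\|\le r\big].$$

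**Remark 1.** The case $r=0$ is the replicability of Impagliazzo et al. (2022), combined with correctness. Positive $r$ measures deviation in norm, as in Ahn et al. (2022). If the server could choose its clients, fixing the seed would make every algorithm replicable. Random arrivals are thus essential to the question.

## 3. LOWER BOUND FOR REPLICABLE OPTIMIZATION

### 3.1. Main Result

**Theorem 1.** *There is a universal constant $c\in(0,1)$ with the following property. Let $\zeta\le L/\log P$ and $P\le N\le cPJ$. For every $K$ there is a dimension $d$ such that, for every $(N,K)$-algorithm on $\mathbb R^d$, some instance satisfying Assumptions 1–3 has*

$$\mathrm{Rep}_{c\Delta/\varepsilon}\le\exp\Big(-cJ\min\Big\{\frac{PJ}N,\ \sqrt P,\ \frac L{\zeta\log P}\Big\}\Big).$$

The minimum is at least $1$, and the hypotheses imply $cJ\ge1$. The bound is therefore at most $1/e$. In particular, an algorithm that reliably finds stationary points typically finds two that are $\Omega(\Delta/\varepsilon)$ apart.

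If $\zeta>L/\log P$, the theorem applies with $L/\log P$ in place of $\zeta$, since this only shrinks the class of instances. This loses at most a factor $\log P$ in the number of visits.

### 3.2. Proof Outline

The instance forces every solution that the algorithm can find to record who helped to find it. It consists of $n$ levels. Passing a level requires $m$ distinct clients, and the directions available at the next level depend on which clients were used. Each level consumes $O(\sqrt m\,\varepsilon^2/\zeta)$ of the gap, so $n\asymp J/\sqrt m$.

Finding *some* record is cheap, since most visitors are useful. Reproducing a *given* record requires waiting for specified clients, level after level. With $N\le Pn/30$ visits, this succeeds with probability at most $e^{-(m-1)n}$. Choosing $\sqrt m\asymp PJ/N$ gives the exponent $PJ^2/N$.

The obstacle is that the clients' gradients must share a large common component, or their average would be small. Averaging then nearly erases their identities. We recover the identities with an *amplifier*, a chain of $O(\log P)$ blocks that gradually removes the common component. The amplifier must not itself reveal the directions of absent clients. We ensure this by minimizing over a nonnegative cone whose constraints absorb every such force (Lemma 3). The complete proof is in Appendix B.

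## 4. MATCHING ALGORITHMS

### 4.1. Algorithm Description

Both algorithms use the corrected local steps found in BVR-L-SGD (Murata and Suzuki, 2021) and FL-SILVER. Set

$$H=\lceil L/\zeta\rceil,\qquad\eta=\frac1{16\zeta H},\qquad T=\lceil3200J\rceil .$$

Given $x^t$ and an estimate $v^t$ of $\nabla f(x^t)$, one client $i$ runs the *local phase*

$$x^{t,0}=x^t,\qquad x^{t,h+1}=x^{t,h}-\eta\big(v^t+\nabla f_i(x^{t,h})-\nabla f_i(x^t)\big),\qquad x^{t+1}=x^{t,H}.\tag2$$

The output is $x^{t,h}$, where the seed selects $0\le t<T$ and $0\le h<H$ uniformly. A run that exhausts its visits early outputs $x^0$.

To replicate, the seed should determine which gradients are used. However, waiting for $b$ specified clients takes about $P\log b$ visits. Algorithm 1 avoids this logarithm by requiring few clients at recent iterates, and many clients only at old iterates, for which they have probably already reported.

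**Algorithm 1** (delayed nested estimator)

Every visitor reports its gradient at all existing iterates $x^0,x^1,\dots$ at which it has not yet reported. First, wait until all clients have reported at $x^0$. Then, for $t=0,\dots,T-1$:

1. Put $t_k=\max\{t+1-2^k,0\}$ for $k\ge0$. For each $k$ with $t_k>0$, draw from the seed a fresh list $B_{t,k}$ of $8^k$ independent uniform clients.
2. Let $P$ visits pass.
3. Wait until every client in every $B_{t,k}$ has reported at $x^{t_k}$, and set
$$v^t=\nabla f(x^0)+\sum_{k:\,t_k>0}8^{-k}\sum_{i\in B_{t,k}}\big(\nabla f_i(x^{t_k})-\nabla f_i(x^{t_{k+1}})\big).$$
4. Wait for client $1$, and let it run (2).

**Algorithm 2** (SARAH estimator with period $q$)

For $t=0,\dots,T-1$:

1. If $q$ divides $t$, wait for all clients and set $v^t=\nabla f(x^t)$. Otherwise, obtain $v^t$ by adding to $v^{t-1}$ the average of $\nabla f_i(x^t)-\nabla f_i(x^{t-1})$ over the next $q$ visitors.
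2. Let the next visitor run (2).

### 4.2. Replication Guarantees

Below, $C$ is a sufficiently large universal constant. Both algorithms make at most $C(J+L/\zeta)$ queries per visit.

**Theorem 2.** *Under Assumptions 1–3, let $J\ge1$ and $N\ge C(P\log P+PJ)$. Then Algorithm 1 satisfies $\mathrm{Rep}_0\ge0.9$.*

**Theorem 3.** *Under Assumptions 1–3, let $C(P\log P+J\sqrt{P\log P})\le N\le PJ$. Then Algorithm 2 with $q=\lceil300TP(1+\log P)/N\rceil$ satisfies*

$$\mathrm{Rep}_0\ge\exp\Big(-\frac{CPJ^2\log^2P}N\Big)\qquad\text{and}\qquad\mathrm{Rep}_{600\Delta/\varepsilon}\ge0.9 .$$

The proofs are in Appendix C. Together with Theorem 1, they give the following characterization, in the worst case over dimensions and instances.

**Corollary 1.** *Fix $K\ge C(J+L/\zeta)$ and any radius $0\le r\le c\Delta/\varepsilon$.*

(a) *If $\zeta\le L/\log P$ and $J\ge C\log P$, the number of visits necessary and sufficient for $\mathrm{Rep}_r\ge0.9$ is $\Theta(P\zeta\Delta/\varepsilon^2)$.*

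(b) *If $\zeta\le L/(\sqrt P\log P)$ and $C(P\log P+J\sqrt{P\log P})\le N\le cPJ$, the optimal value of $\log(1/\mathrm{Rep}_r)$ lies between $cPJ^2/N$ and $CPJ^2\log^2P/N$.*

Thus the periodic full gradients that SILVER removes do provide something. In the regime of (b), they convert extra visits into replication probability at a nearly optimal rate.

## 5. CONCLUSION

Under random participation, the $\sqrt P$ speedup of nonconvex variance reduction is incompatible with replicability in the dimension-free worst case. For $\zeta\le L/\log P$ and $J\gtrsim\log P$, we determined the cost of replicability up to constants.

Three gaps remain. The bounds on visits differ by up to $\log P$ when $\zeta>L/\log P$. The exponents in Corollary 1(b) differ by $\log^2P$. Finally, our dimension is doubly exponential in the number of levels, and we do not determine the smallest dimension in which the separation occurs.

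## References

K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. *NeurIPS*, 2022.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. *ICML*, 2024.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14, 2015.

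M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

X. Jiang, A. Rodomanov, and S. U. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

T. Murata and T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

K. Oko, S. Akiyama, D. Wu, T. Murata, and T. Suzuki. SILVER: Single-loop variance reduction and application to federated learning. *ICML*, 2024.

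K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

L. Zhang, J. Yang, A. Karbasi, and N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. *NeurIPS*, 2023.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *JMLR*, 21, 2020.

# Appendix

Appendix A reviews related work. Appendix B proves Theorem 1, and Appendix C proves Theorems 2 and 3.

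## A. ADDITIONAL LITERATURE REVIEW

**Complexity of stationarity.** Fang et al. (2018) proved the $\sqrt P$ dependence for finite sums under averaged smoothness. Oko et al. (2024) introduced $\zeta$ into this bound, and Peng et al. (2026) obtained the $\sqrt P$ dependence under individual smoothness. Patel et al. (2022) studied rounds under Hessian heterogeneity. Jiang et al. (2025) assign different costs to random and chosen clients. These works do not require different runs to agree.

**Replicability.** Impagliazzo et al. (2022) and Hopkins et al. (2024) study exact replicability for statistical tasks. Ahn et al. (2022) and Zhang et al. (2023) study deviations between runs in convex optimization. Our lower bound holds for exact gradients of a fixed finite sum, and for deviations comparable to the whole distance traveled.

**Sources of the techniques.** Distributing a chain among machines goes back to Arjevani and Shamir (2015). Combining insensitivity to small coordinates with a random rotation follows Woodworth and Srebro (2016) and Carmon et al. (2020). Guzmán and Nemirovski (2015) smooth hard instances by infimal convolution. Iterates or outputs that record their samples appear in Schliserman et al. (2025) and Attias et al. (2024). The nested estimator is due to Zhou et al. (2020), and we add the delays. Algorithm 2 is a standard method, for which we add the replication analysis.

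## B. PROOF OF THE LOWER BOUND

### B.1. Construction

Fix integers $m\ge2$ and $n\ge1$ with $3m\le P$, and put

$$s=\sqrt m,\qquad\ell=\lceil\log_4P\rceil+1,\qquad\rho=\frac1{s\ell},\qquad M=\frac{20}\rho .$$

Partition the clients into $3m$ groups, each of size at least $P/(6m)$.

**Labels.** The only *node* of level $0$ is the root $\emptyset$. For $j=1,\dots,n$:

- A *token* of level $j$ is a pair $(v,i)$, where $v$ is a node of level $j-1$, called its parent, and $i$ is a client.
- A *word* of level $j$ is a sequence of level-$j$ tokens whose clients lie in distinct groups.
- A *node* of level $j$ is a word of length $m$.

**Blocks.** The Euclidean space $E$ is the orthogonal sum of the following blocks over all levels $j=1,\dots,n$. We omit $j$ from the notation.

1. For each group $G$ and $0\le k\le\ell$, there is an *amplifier block* $\lambda^{G,k}$. Its coordinates are indexed by the tokens $(v,i)$ with $i\in G$. Its inner product is
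$$\langle\lambda,\lambda'\rangle_k=\sum_{v,i}\lambda_{v,i}\lambda'_{v,i}+\theta_k\sum_v\Big(\sum_i\lambda_{v,i}\Big)\Big(\sum_i\lambda'_{v,i}\Big),$$
where $\theta_k=4^{-k}$ for $k<\ell$ and $\theta_\ell=0$. We call $\lambda^{G,0}$ an *entry block*.
2. For $1\le p\le m$, there is a *word block* $w^p$, indexed by the words of length $p$, with the standard inner product.
3. There is a *node block* $u$, indexed by the nodes, with the standard inner product.

Since $\theta_{\ell-1}P\le1$,

$$\|\lambda\|_k\le\|\lambda\|_{k-1}\le2\|\lambda\|_k\qquad(1\le k\le\ell).\tag3$$

Amplifier and word blocks have *radius* $\rho$. Node blocks have radius $s$, except that the last one has radius $sn$. Let $\mathcal C\subset E$ be the convex set on which all coordinates are nonnegative and each block has norm at most its radius. A block is *full* if its norm equals its radius.

Gradients refer to the inner product of $E$. This inner product is nonnegative on vectors with nonnegative coordinates, and its norm dominates the standard norm of the coordinates.

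**The common part.** Write $\lambda^\ell$ for the concatenation of the blocks $\lambda^{G,\ell}$ of one level, and let $w^0=\rho$ be a constant indexed by the empty word. Let $\Phi$ be the sum over all levels of

$$\frac1\rho\sum_G\sum_{k=1}^\ell\langle\lambda^{G,k-1},\lambda^{G,k}\rangle_k+\frac1{s\rho^2}\sum_{p=1}^m\sum_{\alpha\pi}w^p_{\alpha\pi}\,w^{p-1}_\alpha\,\lambda^\ell_\pi+\frac1\rho\langle w^m,u\rangle.\tag4$$

Here $\alpha\pi$ ranges over words of length $p$, with prefix $\alpha$ and last token $\pi$. All coefficients of $\Phi$ are nonnegative.

On $\mathcal C$ we have $\|\lambda^\ell\|\le\sqrt3s\rho$. The three parts of (4) are therefore at most $3s$, $2s$, and the radius of $u$, respectively.

Next, consider second derivatives along a unit direction $y$ in one level. For the first and third parts, their absolute values are at most $2/\rho$ and $1/\rho$. Let $y_p$ and $y_\lambda$ be the components of $y$ in $w^p$ and $\lambda^\ell$, with $y_0=0$. For the middle part, the absolute value is at most

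$$\frac2{s\rho^2}\sum_{p=1}^m\Big(\sqrt3s\rho\|y_p\|\|y_{p-1}\|+\rho\big(\|y_p\|+\|y_{p-1}\|\big)\|y_\lambda\|\Big)\le\frac{2(\sqrt3+1)}\rho .$$

Different levels involve different blocks. Consequently,

$$0\le\Phi\le7sn,\qquad\|\nabla^2\Phi\|\le M/2\qquad\text{on }\mathcal C.\tag5$$

Let $D=\dim E$ and $\beta=1/(100\sqrt D)$. Let $\Sigma(z)$ be the sum of all coordinates of $z$, so that $\|\beta\nabla\Sigma\|\le1/100$. Define

$$g(x)=\min_{z\in\mathcal C}\Big\{\beta\Sigma(z)-\Phi(z)+\frac M2\|x-z\|^2\Big\}.\tag6$$

By (5), the objective in (6) is $M/2$-strongly convex on $\mathcal C$. Its minimizer $z(x)$ is thus unique and $2$-Lipschitz in $x$, and $\nabla g(x)=M(x-z(x))$. In particular, $g-\frac M2\|\cdot\|^2$ is Lipschitz and has a $2M$-Lipschitz gradient.

Let $\gamma$ be the convolution of this last function with a smooth probability density supported in the ball of radius $\delta$. Choose $0<\delta\le\beta/(4M(P+1))$ so small that the convolution changes values by at most $1/4$ and gradients by at most $1/100$.

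**The private parts.** Fix a smooth function $\omega$ with

$$\omega=0\text{ on }(-\infty,\beta],\qquad0\le\omega''\le1,\qquad\min\{t,s\}-2\beta\le\omega'(t)\le\min\{t_+,s\}.$$

For example, obtain $\omega'$ by mollifying $\min\{(t-3\beta/2)_+,s\}$ at radius $\beta/2$.

Let $\mathsf e_v$ be the basis vector of node $v$ in its node block. Let $\mathsf e_{v,i}$ be the basis vector of token $(v,i)$ in its entry block. For fixed $i$, all these vectors are mutually orthogonal, with $\|\mathsf e_v\|=1$ and $\|\mathsf e_{v,i}\|=\sqrt2$. For $x\in E$, write

$$u_v=\langle x,\mathsf e_v\rangle,\qquad y_{v,i}=\langle x,\mathsf e_{v,i}\rangle .$$

At the root, set $u_\emptyset=s$ and $\mathsf e_\emptyset=0$. Summing over the nodes of levels $0,\dots,n-1$, define

$$h_i(x)=\sum_v\big[\omega(u_v+y_{v,i})-\omega(u_v)\big],\qquad\Gamma_i=\gamma-h_i,\qquad F_i=\frac M2\|\cdot\|^2+\Gamma_i .$$

Let $h$ and $F$ be the averages of $h_i$ and $F_i$ over all clients.

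### B.2. Regularity and Stationary Points

**Lemma 1.** *The functions $\gamma$ and $h_i$ are smooth and Lipschitz, with $\|\nabla^2\gamma\|\le2M$ and $\|\nabla^2h_i\|\le3$. Moreover, $F(0)\le1/4$ and $\inf F\ge-18sn$.*

*Proof.* The claims about $\gamma$ follow from its definition. Each $h_i$ is Lipschitz because $\omega'$ is bounded. Its Hessian is

$$\sum_v\big[\omega''(u_v+y_{v,i})(\mathsf e_v+\mathsf e_{v,i})^{\otimes2}-\omega''(u_v)\mathsf e_v^{\otimes2}\big],$$

which lies between $-I$ and $3I$ by orthogonality. Since $g(0)\le0$ and $h(0)=0$, we have $F(0)\le1/4$.

Now fix $x$, and put $t=\|x-z(x)\|$ and $y_i=(y_{v,i})_v$. Over the nodes of levels $0,\dots,n-1$,

$$\|y_i\|\le\sqrt2(\rho\sqrt n+t),\qquad\|(u_v)_v\|\le s\sqrt n+t.$$

Using $0\le\omega'(a)\le|a|$ and $\rho s\le1$, we obtain

$$h_i(x)\le\|y_i\|\big(\|(u_v)_v\|+\|y_i\|\big)\le4n+10s\sqrt n\,t+6t^2.$$

By (5), $g(x)\ge-7sn+10st^2$. Therefore

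$$F(x)\ge-7sn-4n-\tfrac14+4st^2-10s\sqrt n\,t\ge-18sn.\qquad\square$$

**Lemma 2.** *If $\|\nabla F(x)\|\le1/20$, then the last node block of $z(x)$ has norm $sn$ and is within $1/M$ of the last node block of $x$.*

*Proof.* Write $z=z(x)$, and let $z_v$ denote its node coordinates, with $z_\emptyset=s$. Put

$$\sigma=\nabla g(x)-\nabla h(x),\qquad\sigma'=\sigma-\beta\nabla\Sigma .$$

Both vectors have norm at most $7/100<1/12$, and

$$x=z+(\sigma+\nabla h(x))/M.\tag7$$

As $h$ does not involve the last node block, (7) proves the claim about distance.

*Signs.* In each entry block, both $z$ and $\nabla h(x)$ have nonnegative coordinates. Thus (7) gives $y_{v,i}\ge\langle\sigma,\mathsf e_{v,i}\rangle/M$. Also, $0\le\omega''\le1$ gives $\partial h/\partial u_v\ge-\frac1P\sum_i(y_{v,i})_-$. Using (7) once more, we conclude that

$$\|(y_i)_-\|\le\frac1M,\qquad\big\|\big((\partial h/\partial u_v)_-\big)_v\big\|\le\frac1M,\qquad\big\|\big((z_v-u_v)_+\big)_v\big\|\le\frac1M.\tag8$$

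*Blocks that are not full.* Suppose that block $b$ of $z$ is not full. Any vector $q$ in this block with nonnegative coordinates is then a feasible direction in (6). Optimality of $z$ yields

$$\langle\nabla\Phi(z)+\nabla h(x),q\rangle\le\|\sigma'_b\|\,\|q\|.\tag9$$

Every monomial of $\Phi$ contributes a nonnegative amount to the left side.

We show by induction on $j$ that the level-$j$ node block of $z$ is full. Assume that $(z_v)_v$ has norm $s$ at level $j-1$, which holds at the root. The blocks below are those of $z$ at level $j$.

*Entry blocks.* Suppose that $\lambda^{G,0}$ is not full. The component of $\nabla h(x)$ in this block is

$$q=\frac1P\sum_{i\in G}\sum_v\omega'(u_v+y_{v,i})\,\mathsf e_{v,i}.$$

By (9), $\|q\|\le\|\sigma'_b\|$. Since $z_v\le s$,

$$\omega'(u_v+y_{v,i})\ge z_v-\big[(z_v-u_v)_++(y_{v,i})_-+2\beta\big].$$

By (8), the bracket has norm at most $2/M+2\beta\sqrt D\le1/2$ as a vector indexed by $v$. Using $\theta_0=1$ and the Cauchy–Schwarz inequality,

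$$\|q\|\ge\frac1s\sum_vz_v\sum_iq_{v,i}\ge\frac{|G|}P\Big(s-\frac12\Big)\ge\frac1{12s}.$$

Because $\|\sigma'\|<1/12$, fewer than $m$ entry blocks of this level can fail to be full. At least $2m$ of them are therefore full.

*Amplifier blocks.* Suppose that $\lambda^{G,k-1}$ is full and $\lambda^{G,k}$ is not. Copy the coordinates of $\lambda^{G,k-1}$ into block $k$ to obtain $q$. By (3), the left side of (9) is at least $\|q\|^2/\rho\ge\|q\|/2>0$, a contradiction. Hence $\lambda^{G,\ell}$ is full for at least $2m$ groups.

*Word blocks.* Suppose that $\|w^{p-1}\|=\rho$ and $w^p$ is not full. Take $q_{\alpha\pi}=w^{p-1}_\alpha\lambda^\ell_\pi$. Each prefix $\alpha$ excludes fewer than $m$ groups, so $\|q\|^2\ge m\rho^4$. The left side of (9) is at least $\|q\|^2/(s\rho^2)\ge\|q\|$, a contradiction. Hence $w^m$ is full.

*The node block.* If it is not full, take for $q$ a copy of $w^m$. By (8), the left side of (9) is at least $(1-1/M)\|q\|$, again a contradiction. This completes the induction. $\square$

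### B.3. What the Visitors Reveal

Fix the visitors $i_1,\dots,i_N$, and let $\mathcal T_0=\varnothing$. Let $\mathcal T_t$ be the smallest set of tokens that contains $\mathcal T_{t-1}$ and obeys the following rule: if all entries of a node $v$ of level below $n$ belong to $\mathcal T_t$, then $(v,i_t)\in\mathcal T_t$.

A token is *known* at time $t$ if it lies in $\mathcal T_t$. A word or node is known if all its entries are known. The root is always known, and so is the parent of every known token. Let $V_t\subset E$ be the span of all basis vectors with known labels. These subspaces increase with $t$ and depend only on the visitors.

**Lemma 3.** *Let $1\le t\le N$, and let $\Pi_t$ be the orthogonal projection onto $V_t$.*

(a) *If $\operatorname{dist}(x,V_t)\le2\delta$, then $z(x)\in V_t$.*

(b) *If $\operatorname{dist}(x,V_t)<\delta$, then $\Gamma_{i_t}(x)=\Gamma_{i_t}(\Pi_tx)$.*

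*Proof.* (a) Every coordinate of $x$ with an unknown label has absolute value at most $2\delta$. Let $z$ minimize the objective of (6) over $\mathcal C\cap V_t$. By Slater's condition, the norm constraints have multipliers $\nu_b\ge0$. Let $\mathcal L$ be the objective plus $\sum_b\frac{\nu_b}2\|z_b\|^2$.

The partial derivatives of $\mathcal L$ at $z$ with respect to known coordinates are nonnegative. It suffices to prove the same for unknown coordinates. These coordinates of $z$ vanish, so $z$ then satisfies the KKT conditions of the full problem (6).

First consider an unknown coordinate in a word block, a node block, or a block $\lambda^{G,\ell}$. These blocks have the standard inner product. Every monomial of $\Phi$ containing this coordinate contains another unknown coordinate. Its partial derivative in $\mathcal L$ is therefore at least $\beta-2M\delta\ge0$.

Next consider $b=\lambda^{G,k}$ with $k<\ell$, and fix a parent $v$. Let $\lambda^k$ and $\hat\lambda^k$ denote the blocks of $z$ and $x$, with $\lambda^{-1}=0$. For $i\in G$, put

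$$\phi_i=(M+\nu_b)\lambda^k_{v,i}-M\hat\lambda^k_{v,i}-\frac{\lambda^{k-1}_{v,i}+\lambda^{k+1}_{v,i}}\rho .$$

Direct differentiation gives $\partial\mathcal L/\partial\lambda^k_{v,i}=\phi_i+\kappa$, where

$$\kappa=\beta+\theta_k\sum_{i\in G}\phi_i+\frac{\theta_k-\theta_{k+1}}\rho\sum_{i\in G}\lambda^{k+1}_{v,i}\ \ge\ \beta+\theta_k\sum_{i\in G}\phi_i.$$

Let $I$ be the set of $i\in G$ for which $(v,i)$ is known. For $i\in I$, optimality gives $\phi_i\ge-\kappa$. For $i\notin I$, we have $\phi_i=-M\hat\lambda^k_{v,i}\ge-2M\delta$. Substituting,

$$(1+\theta_k|I|)\,\kappa\ge\beta-2MP\delta\ge\beta/2.$$

Hence $\kappa\ge\beta/(2(P+1))\ge2M\delta$, and $\phi_i+\kappa\ge0$ for $i\notin I$. This proves (a).

(b) Put $i=i_t$. We claim that $\nabla\Gamma_i(x)\in V_t$ whenever $\operatorname{dist}(x,V_t)<\delta$. The vector $\nabla\gamma(x)$ is an average of $-Mz(x')$ over $\|x'-x\|\le\delta$, so it lies in $V_t$ by (a).

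Consider the summand of $h_i$ indexed by $v$. If $v$ is known, so is $(v,i)$, and the gradient of the summand lies in $\operatorname{span}\{\mathsf e_v,\mathsf e_{v,i}\}\subset V_t$. If $v$ is unknown, no token with parent $v$ is known. Both $\mathsf e_v$ and $\mathsf e_{v,i}$ are then orthogonal to $V_t$. Thus $|u_v|+|y_{v,i}|<3\delta\le\beta$, and the summand vanishes near $x$.

This proves the claim. Integrating along the segment from $\Pi_tx$ to $x$ gives (b). $\square$

**Lemma 4.** *If $N\le Pn/30$, each fixed node of level $n$ is known at time $N$ with probability at most $e^{-(m-1)n}$.*

*Proof.* Suppose that $v_n$ is known at time $N$. Let $\tau(v)$ be the first time at which $v$ is known. For $j=n,\dots,1$, let $v_{j-1}$ minimize $\tau$ among the parents of the $m$ entries of $v_j$.

Each entry of $v_j$ becomes known at a visit of its own client, during $[\tau(v_{j-1}),\tau(v_j)]$. These $m$ clients are distinct. Hence at least $m-1$ of them visit during $(\tau(v_{j-1}),\tau(v_j)]$.

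The visitors therefore contain, as a subsequence, a list of $k=(m-1)n$ clients consisting of $m-1$ clients of $v_1$ in some order, then $m-1$ clients of $v_2$, and so on. Given $v_n$, there are at most $m^n$ choices of the chain and $(m!)^n$ choices of the orders. Since $m\cdot m!\le(2m)^{m-1}$, a union bound gives probability at most

$$(2m)^k\binom NkP^{-k}\le\Big(\frac{2emN}{(m-1)nP}\Big)^k\le\Big(\frac{4e}{30}\Big)^k\le e^{-k}.\qquad\square$$

### B.4. Proof of Theorem 1

**Embedding.** Let $U:E\to\mathbb R^d$ be a linear isometry with adjoint $U^*$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$\hat f_i(x)=\frac M2\|x\|^2+\chi(\|x\|/R)\,\Gamma_i(U^*x),\tag{10}$$

and let $\hat f$ be the average of the $\hat f_i$.

Because $\gamma$ and $h_i$ are Lipschitz, the Hessian terms involving derivatives of $\chi$ are $O(1/R)$. The gradient of the second term in (10) is bounded uniformly over $R\ge1$. Neither bound depends on $d$ or $U$. By Lemma 1, we can therefore fix $R$ so large that

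$$\|\nabla^2\hat f_i\|\le4M,\qquad\|\nabla^2\hat f_i-\nabla^2\hat f\|\le8,\qquad\|\nabla\hat f(x)\|>1\ \text{ for }\|x\|\ge R.$$

Also, $\hat f(x)\ge\chi(\|x\|/R)F(U^*x)\ge-18sn$, so the initial gap is at most $20sn$. For $\|x\|<R$, we have $U^*\nabla\hat f(x)=\nabla F(U^*x)$.

**Hiding unknown directions.** Draw $U$ uniformly, and fix the seed and the visitors. Consider an auxiliary run in which visit $t$ is answered using (10) with $\Gamma_{i_t}(\Pi_tU^*x)$ in place of $\Gamma_{i_t}(U^*x)$. Its queries at visit $t$ depend on $U$ only through $U\Pi_t$. The same is true of its output, with $t=N$.

Conditionally on $U\Pi_t$, the restriction of $U$ to $V_t^\perp$ is a uniform isometry into $(UV_t)^\perp$. Any such point $x$ with $\|x\|\le2R$ therefore satisfies

$$\mathbb E\big[\operatorname{dist}(U^*x,V_t)^2\mid U\Pi_t\big]\le\frac{4R^2D}{d-D}.$$

Call the run *regular* if each query and the output has either $\|x\|>2R$ or $\operatorname{dist}(U^*x,V_t)<\delta$. By Markov's inequality and a union bound, regularity fails with probability at most

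$$\frac{4(NK+1)R^2D}{\delta^2(d-D)}.$$

Choose $d$ so that this is at most $\frac12e^{-(m-1)n}$. In a regular run, Lemma 3(b) shows that the auxiliary and true functions agree near every query. By induction, the true run then coincides with the auxiliary run.

**Comparing two runs.** Assume $N\le Pn/30$. Associate with each run a vector $\xi$ indexed by the nodes of level $n$. If the run is regular and $\|\nabla\hat f(\hat x)\|\le1/20$, let $\xi$ be the last node block of $z(U^*\hat x)$, divided by $sn$. Otherwise, let $\xi=0$. By Lemmas 2 and 3(a), a nonzero $\xi$ is a nonnegative unit vector supported on known nodes.

Condition on $U$ and the seed. The vectors $\xi,\xi'$ of two runs are then independent and identically distributed. By the Cauchy–Schwarz inequality and Lemma 4,

$$\mathbb E\langle\xi,\xi'\rangle=\sum_v(\mathbb E\xi_v)^2\le\sum_v\mathbb E[\xi_v^2]\;\mathbb P[v\text{ is known at time }N]\le e^{-(m-1)n}.$$

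Suppose that both runs are regular, both outputs are $1/20$-stationary, and $\|\hat x-\hat x'\|\le sn/2$. Lemma 2 gives $\|\xi-\xi'\|\le1/2+2/(Msn)\le1$, so $\langle\xi,\xi'\rangle\ge1/2$. This inner product is always nonnegative, so Markov's inequality applies. Adding the probability of an irregular run,

$$\mathbb P\big[\text{both outputs are }1/20\text{-stationary and within }sn/2\big]\le3e^{-(m-1)n}.\tag{11}$$

This holds on average over $U$, and hence for some fixed $U$.

**Choice of parameters.** Let $S\ge1$ be the minimum in Theorem 1. Put $c_1=10^{-7}$ and $c_2=c_1/31$, and choose

$$m=\max\{2,\lfloor c_2^2S^2\rfloor\},\qquad n=\lfloor c_1J/s\rfloor .$$

Then $3m\le P$ and $c_2S/2\le s\le2S$. If $c\le c_2/2$, the hypothesis $N\le cPJ$ also gives $s\le c_2PJ/N$. Since $N\ge P$,

$$n\ge31N/P-1\ge30N/P\ge30,\qquad sn\ge c_1J/2 .$$

Finally, set

$$a=\frac{6400\,\varepsilon}\zeta,\qquad f_i(x)=\frac{\zeta a^2}{320}\,\hat f_i(x/a).$$

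Since $\ell\le2\log P$, the smoothness constant is at most $4M\zeta/320=s\ell\zeta/4\le S\zeta\log P\le L$. The heterogeneity is at most $\zeta/40$. The initial gap is at most $2.56\cdot10^6\,sn\,\varepsilon^2/\zeta\le\Delta$. Thus Assumptions 1–3 hold.

A point $x$ is $\varepsilon$-stationary for $f$ exactly when $x/a$ is $1/20$-stationary for $\hat f$. The radius in (11) becomes $asn/2\ge1600c_1\Delta/\varepsilon$. Moreover,

$$(m-1)n\ge s^2n/2\ge c_1c_2SJ/8 .$$

As $n\ge30$, the right side of (11) is at most $e^{-(m-1)n/2}$. The theorem follows with $c=c_1c_2/16$. $\square$

## C. PROOFS FOR THE ALGORITHMS

We first analyze both algorithms without a cap on the number of visits.

### C.1. Descent with Local Phases

**Lemma 5.** *Under Assumptions 1–3, let $J\ge1$ and suppose that*

$$\sum_{t<T}\mathbb E\|v^t-\nabla f(x^t)\|^2\le16\zeta^2\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2.\tag{12}$$

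*Then $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2/100$ and $\mathbb E\|\hat x-x^0\|^2\le801\Delta^2/\varepsilon^2$.*

*Proof.* For a step $x^+=x-\eta g$, smoothness gives the standard inequality (Li et al., 2021)

$$f(x^+)\le f(x)-\frac\eta2\|\nabla f(x)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^+-x\|^2+\frac\eta2\|g-\nabla f(x)\|^2.$$

Let $Q=\sum_{t,h}\mathbb E\|x^{t,h+1}-x^{t,h}\|^2$. By Assumption 3, the squared error of the direction in (2) is at most

$$2\|v^t-\nabla f(x^t)\|^2+2\zeta^2\|x^{t,h}-x^t\|^2,$$

whichever client runs the phase. By (12) and the Cauchy–Schwarz inequality, the expected sum of these errors is at most $34\zeta^2H^2Q\le Q/(4\eta^2)$. Summing the descent inequality and using $L\le1/(4\eta)$,

$$\frac\eta2\sum_{t,h}\mathbb E\|\nabla f(x^{t,h})\|^2+\frac Q{4\eta}\le\Delta.$$

Hence $\mathbb E\|\nabla f(\hat x)\|^2\le32\zeta\Delta/T\le\varepsilon^2/100$. Also, $\mathbb E\|\hat x-x^0\|^2\le THQ\le T\Delta/(4\zeta)\le801\Delta^2/\varepsilon^2$. $\square$

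### C.2. Exact Replication (Proof of Theorem 2)

**Accuracy.** The iterates of Algorithm 1 depend only on the instance and the seed. The list $B_{t,k}$ is independent of $x^0,\dots,x^t$. Write $v^t-\nabla f(x^t)=\sum_ke_{t,k}$, where $e_{t,k}$ is the sampling error of the $k$-th average, and $e_{t,k}=0$ if $t_k=0$. By Assumption 3,

$$\mathbb E\|e_{t,k}\|^2\le8^{-k}\zeta^2\,\mathbb E\|x^{t_k}-x^{t_{k+1}}\|^2.$$

The difference on the right consists of at most $2^k$ consecutive increments, and each increment occurs for at most $2^k$ values of $t$. Thus

$$\sum_{t<T}\mathbb E\|e_{t,k}\|^2\le2^{-k}\zeta^2\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2.$$

Minkowski's inequality and $\sum_k2^{-k/2}<4$ give (12). By Lemma 5, the output is $\varepsilon$-stationary with probability at least $0.99$.

**Waiting time.** Condition on the seed. Suppose that $t_k>0$. Between the creation of $x^{t_k}$ and line 3 of iteration $t$, line 2 is executed $2^k$ times. These executions consist of $2^kP$ independent uniform visits. A given client misses all of them with probability at most $e^{-2^k}$.

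The expected number of clients still awaited at the start of line 3 is therefore at most $\sum_k8^ke^{-2^k}<3$. Each costs at most $P$ further visits in expectation. Lines 2 and 4 each cost $P$ visits in expectation. The expected total, including initialization, is at most

$$P(1+\log P)+5PT.$$

For large $C$, this is at most $N/100$. Each run then finishes with probability at least $0.99$, and two finished runs have the same output. Hence $\mathrm{Rep}_0\ge0.97$. $\square$

### C.3. The Trade-off (Proof of Theorem 3)

Between full gradients, the error $v^t-\nabla f(x^t)$ is a sum of martingale differences. The difference at step $t$ has conditional second moment at most $\zeta^2\|x^t-x^{t-1}\|^2/q$, and it contributes to at most $q$ estimates. Thus (12) holds. The hypotheses also imply $J\ge1$, so Lemma 5 applies.

Since $N\le PJ$, we have $(q+1)T=O(PJ^2\log P/N)$. For large $C$, the expected number of visits is therefore at most

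$$(T/q+1)P(1+\log P)+(q+1)T\le N/100 .$$

By Markov's inequality and Lemma 5, with probability at least $0.97$ a run finishes, is $\varepsilon$-stationary, and ends within $300\Delta/\varepsilon$ of $x^0$. Call such a run successful. It follows that $\mathrm{Rep}_{600\Delta/\varepsilon}\ge0.94$.

Given the seed, the output of a finished run is determined by the clients used in its minibatches and local phases. It thus takes at most $P^{(q+1)T}$ values. Let $p_*$ be the probability of success given the seed. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathrm{Rep}_0\ge\mathbb E[p_*^2]\,P^{-(q+1)T}\ge0.94\,P^{-(q+1)T}\ge\exp\Big(-\frac{CPJ^2\log^2P}N\Big).\qquad\square$$
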